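# Sharp limits on relative errors for hybrid Logarithmic–Quadratic Proximal methods under a strong Minty condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid Logarithmic–Quadratic Proximal method of Xu, He and Yuan admits a constant relative error in its prediction part, but its correction part uses an exact value of the mapping. We determine how far this exactness can be relaxed for $n$-dimensional complementarity problems that are $L$-Lipschitz and satisfy a strong Minty inequality with modulus $m$. Monotonicity is not assumed. Let $\kappa=L/m$, and let each component of the mapping be evaluated with relative error $\rho$. If $\rho^2\kappa\le10^{-4}$, the hybrid method with constant step sizes halves the distance to the solution in $O(\kappa)$ evaluations. If $\rho^2\kappa$ and $n$ exceed absolute constants, every randomized method needs $(\rho^2\kappa)^{\Omega(n)}$ evaluations, even when the only error is correct floating-point rounding. In this regime $\rho^{-3}(\rho^2\kappa)^{2n}$ evaluations suffice when $\rho\le1/100$. For continuous mappings with the same Minty inequality, we also find the exact critical tolerance for deterministic methods that see only the predictors.

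*Keywords:* Logarithmic–Quadratic Proximal method; Nonlinear complementarity problem; Minty condition; Relative error; Lower complexity bound

## 1. Introduction

Given a continuous mapping $F:R^n_+\to R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^\top F(x)=0. \tag{1}$$

The Logarithmic–Quadratic Proximal (LQP) method of Auslender, Teboulle and Ben-Tiba [2] reduces (1) to a sequence of equations. From $x>0$ it computes $\tilde x>0$ satisfying

$$\beta F(\tilde x)+\tilde x-(1-\mu)x-\mu X^2\tilde x^{-1}=\xi, \tag{2}$$

where $\beta>0$, $\mu\in(0,1)$, $X=\operatorname{diag}(x)$, and the residuals $\xi$ are summable along the iteration. Following the hybrid approach of Solodov and Svaiter [10], Xu, He and Yuan [13] replaced summability by

$$\|\xi\|\le\tau\|x-\tilde x\|, \tag{3}$$

with any constant $\tau<\sqrt{1-\mu^2}$. They added a projected correction along $-F(\tilde x)$, and this vector has to be exact. We ask whether constant relative errors can be admitted in the correction as well, by their method or by any other.

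The mapping in [13] is monotone. Apart from the solvability of (2), however, monotonicity enters that analysis only through the Minty inequality $(x-x^*)^\top F(x)\ge0$; see [13, (27)]. We work with its quantitative form: for some $x^*\ge0$ and $m>0$,

$$(x-x^*)^\top F(x)\ge m\|x-x^*\|^2,\qquad\forall x\ge0. \tag{4}$$

Then $x^*$ is the unique solution of (1). Let $\mathcal F_n(m,L)$, $0<m\le L$, be the class of $L$-Lipschitz mappings satisfying (4), and put $\kappa=L/m$. We call $G$ a *$\rho$-value* of $F$ at $x$ if

$$|G_j-F_j(x)|\le\rho|F_j(x)|,\qquad j=1,\dots,n. \tag{5}$$

For $\rho<1$ such errors preserve the sign conditions in (1), although they need not vanish at $x^*$. Rounding to $p$ significant bits is the basic example, with $\rho=2^{-p}$.

With exact values, Lipschitz problems with a Minty solution are solvable in polynomial time [1]. For relative errors, the closest work is that of Vasin et al. [12]. They study equations satisfying (4), with errors measured in norm, and show that the critical error level of the extragradient method is of order $\kappa^{-1/2}$. Their negative results for equations concern particular iterations. The same is true of the tightness result in [8] for the related weak Minty condition. Lower bounds for convex minimization with relative errors are studied in [11].

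We show that on $\mathcal F_n(m,L)$ the level $\kappa^{-1/2}$ is a barrier for all methods. For $\rho^2\kappa\le10^{-4}$, the hybrid LQP method converges linearly at a rate independent of $n$. When $\rho^2\kappa$ and $n$ exceed absolute constants, every randomized method needs $(\rho^2\kappa)^{\Omega(n)}$ evaluations, even if it receives correctly rounded values and does its own arithmetic exactly. Thus $\frac12\log_2\kappa\pm O(1)$ significant bits separate dimension-free from exponential complexity. We also consider continuous mappings satisfying (4) when only $\tilde x$, and not $\xi$, is available. For deterministic methods and fixed $\beta$, the transition then occurs exactly at $\tau=2\sqrt{\beta m}$.

The lower bounds concern the class (4) and are not asserted for its monotone subclass. They show that a method which does better on monotone problems must exploit more than the inequality on which the analysis of [13] rests.

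Our construction contains a vector field whose zeros lie at the end of a long tube. This idea is due to Hirsch, Papadimitriou and Vavasis [5]; see Babichenko [3] for randomized methods and Rubinstein [9] for the Euclidean norm. We give a self-contained variant. The main new step is to make such a field satisfy (4) by a perturbation that rounding erases. The arguments that withhold information from a method follow the pattern of [7].

Section 2 states the algorithm and the tools, and Section 3 proves three lemmas. Section 4 contains the upper and lower bounds. Section 5 treats predictors without residuals, and Section 6 concludes. The norm $\|\cdot\|$ is Euclidean, and products, quotients and powers of vectors are componentwise.

## 2. Algorithm and remarks

We use the explicit version of the method in [13, Section 5], with constant step sizes and inexact values.

**Algorithm: The hybrid LQP method with $\rho$-values**

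Choose $\mu,\sigma\in(0,1)$ and $x^0>0$, and set $\beta=1/(6L)$.

*Step 1. Prediction part.* Obtain a $\rho$-value $G^k$ at $x^k$, and let $\tilde x^k$ be the positive solution of

$$\beta G^k+\tilde x^k-(1-\mu)x^k-\mu X_k^2(\tilde x^k)^{-1}=0. \tag{6}$$

*Step 2. Correction part.* Obtain a $\rho$-value $\tilde G^k$ at $\tilde x^k$, and set

$$x^{k+1}=(1-\sigma)x^k+\sigma P_{R^n_+}\big[x^k-\tfrac{\beta}{10}\tilde G^k\big]. \tag{7}$$

**Remark 2.1.** System (6) consists of $n$ scalar quadratic equations. For $y>0$ and $d=x-y$ we shall use the identity

$$(1-\mu)x+\mu X^2y^{-1}-y=(1+\mu)d+\mu d^2/y. \tag{8}$$

We also need the standard projection inequality: if $x^+=P_{R^n_+}[x-g]$ and $x^*\ge0$, then

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\|x-x^+\|^2-2g^\top(x^+-x^*). \tag{9}$$

For an integer $p\ge1$, let $\mathrm{fl}(t)$ be the nearest number to $t$ among $0$ and $\pm M2^e$, where $M,e$ are integers and $2^{p-1}\le M<2^p$. Ties are broken by a fixed rule. Applied componentwise, $\mathrm{fl}$ gives $\rho$-values with $\rho=2^{-p}$. Let $\mathcal B$ consist of $0$ and the midpoints between consecutive representable numbers. Then $\mathrm{fl}$ is constant on each component of $R\setminus\mathcal B$, and

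$$|b-b'|\ge\rho|b|\qquad\text{for distinct }b,b'\in\mathcal B. \tag{10}$$

Indeed, the midpoints in $[1,2]$ are $2\rho$ apart, those adjacent to $2$ are $2-\rho$ and $2+2\rho$, and the other cases follow by scaling and symmetry.

Finally, we recall a theorem of Kashin [6].

**Proposition 2.1.** *There is an absolute constant $c_K\in(0,1]$ such that, for every $l$, some $2l\times l$ matrix $E_0$ with orthonormal columns satisfies $\|E_0v\|_1\ge c_K\sqrt{2l}\,\|v\|$ for all $v\in R^l$.*

Below, $\mathrm{cl}(t)=\min\{1,\max\{0,t\}\}$, $\Pi$ is the projection onto the unit ball, and $C$ denotes absolute constants.

## 3. Some lemmas

The first lemma underlies both upper bounds of Section 4.

**Lemma 3.1.** *Assume (4), $\rho\le1/100$, $\mu\in[0,1)$ and $250\rho^2\le\beta m\le1/5$. Let $x,y\ge0$ and $d=x-y$. Suppose that a $\rho$-value $G$ at $y$ has a decomposition*

$$\beta G=(1+\mu)d+\zeta+\nu,\quad\|\zeta\|\le\tfrac14\|d\|,\quad\nu\ge0,\quad y^\top\nu\le(\mu+\tfrac14)\|d\|^2. \tag{11}$$

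*Then $x^+=P_{R^n_+}[x-\frac\beta{10}G]$ satisfies*

$$\|x^+-x^*\|^2\le\Big(1-\frac{\beta m}{20}\Big)\|x-x^*\|^2. \tag{12}$$

**Proof.** Put $w=y-x^*$ and $v=(1+\mu)d+\zeta$, so that $\|v\|\le\frac94\|d\|$. Considering the two signs of $G_jw_j$ in (5), we obtain

$$(1+\rho)F_j(y)w_j\le G_jw_j+3\rho(G_jw_j)_+.$$

Since $w\le y$ and $\nu\ge0$, we have $\beta\sum_j(G_jw_j)_+\le\|v\|\|w\|+y^\top\nu$. Hence (4) gives

$$\beta G^\top w\ge\beta m\|w\|^2-7\rho\|d\|\|w\|-4\rho\|d\|^2.$$

Since $x^+\ge0$, condition (11) also gives

$$\beta G^\top(x^+-y)\ge v^\top(x^+-x)+v^\top d-y^\top\nu\ge v^\top(x^+-x)+\tfrac12\|d\|^2.$$

Insert both estimates in (9), and use $-\|x-x^+\|^2+\frac15v^\top(x-x^+)\le\|v\|^2/100$. As $\frac12-\frac{81}{320}-4\rho\ge\frac15$, it follows that

$$\begin{aligned}\|x-x^*\|^2-\|x^+-x^*\|^2&\ge\tfrac15\big(\tfrac15\|d\|^2-7\rho\|d\|\|w\|+\beta m\|w\|^2\big)\\&\ge\tfrac15\big(\tfrac1{10}\|d\|^2+(\beta m-125\rho^2)\|w\|^2\big)\\&\ge\tfrac{\beta m}{10}\big(\|d\|^2+\|w\|^2\big).\end{aligned}$$

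This implies (12), because $x-x^*=d+w$. □

The other two lemmas serve the lower bound. Let $n=4l$, $h=n^{-1/2}$, $\rho=2^{-p}$ and $\lambda=1-\rho/2$, and define

$$E=\frac1{\sqrt{1+\lambda^2}}\begin{pmatrix}E_0\\ \lambda E_0\end{pmatrix},\qquad\omega(t)=\tfrac12\min\{\operatorname{dist}(t,\mathcal B),\rho h\}. \tag{13}$$

The columns of $E$ are orthonormal. The function $\omega$ is $\frac12$-Lipschitz, and changing $t$ by at most $\omega(t)$ leaves $\mathrm{fl}(t)$ unchanged. The next lemma shows that vectors in the range of $E$ have room for such changes in many coordinates.

**Lemma 3.2.** *There is an absolute constant $\delta\in(0,1/32]$ such that*

$$\sum_{j=1}^n\omega\big((Ev)_j\big)\ge\delta\rho\sqrt n\qquad\text{whenever }\tfrac12\le\|v\|\le1.$$

**Proof.** For a real number $t$, let $b,b'\in\mathcal B$ be nearest to $t$ and $\lambda t$, and put $\Delta=|t-b|+|\lambda t-b'|$. If $b=b'$, then $\Delta\ge\rho|t|/2$. Otherwise (10) gives

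$$\rho(|t|-\Delta)\le|b-b'|\le\Delta+\rho|t|/2.$$

In both cases $\Delta\ge\rho|t|/4$. Consequently,

$$\omega(t)+\omega(\lambda t)\ge\tfrac\rho8\min\{|t|,h\}. \tag{14}$$

Write $Ev=(a,\lambda a)$ and $c=c_K/4$. Then $\|a\|\le1$ and $\|a\|_1\ge c\sqrt n$. The coordinates with $|a_i|<ch$ contribute at most $c\sqrt n/2$ to $\|a\|_1$. By the Cauchy–Schwarz inequality, at least $c^2n/4$ coordinates satisfy $|a_i|\ge ch$. Summing (14) over them proves the lemma with $\delta=c^3/32$. □

We now construct the tube in $R^l=R^2\times R^{l-2}$, $l\ge3$. Fix $0<r\le1/20$ and an integer $T\ge4$, and put $s_j=j\pi/4$. Given points $q_3,\dots,q_T$ in the unit ball of $R^{l-2}$, let $\Gamma$ vanish on $(-\infty,s_2]$, take the value $q_j$ at $s_j$, and be linear between consecutive nodes. Call the list of points *separated* if

$$\begin{aligned}&\|\Gamma(s)\|>9r&&\text{for }s_3\le s\le s_T,\\&\|\Gamma(s)-\Gamma(s')\|>9r&&\text{for distinct }s,s'\in[-1,s_T]\text{ with }s\equiv s'\pmod{2\pi}.\end{aligned} \tag{15}$$

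Set

$$\gamma(s)=(\cos s-1,\sin s,\Gamma(s)),\qquad e(s)=(-\sin s,\cos s,0).$$

The vector $\gamma^\perp(s)=\gamma(s)-(\sin s)e(s)$ is orthogonal to $e(s)$. The *tube* consists of the points

$$a=\gamma(s)+v,\qquad-1\le s\le s_T,\quad v\perp e(s),\quad\|v\|\le4r.$$

The first two coordinates of $a$ have polar angle $s$ about $(-1,0)$. For a separated list, $a$ therefore determines $s$ and $v$ uniquely.

Put $\phi_i=\mathrm{cl}(i+1-\|v\|/r)$ and $\chi(s)=\mathrm{cl}(\min\{1+s,\,T-4s/\pi\})$. Let $f(s)=0$ for $s\le\pi/2$ and $f(s)=1-\sin s$ otherwise. On the tube define

$$H(a)=a+\chi(s)\Big\{\big(\phi_3f(s)-2\phi_1\big)e(s)-\phi_2\,\gamma^\perp(\max\{s,0\})\Big\}, \tag{16}$$

and put $H(a)=a$ elsewhere. If the list is not separated, let $H$ be the identity.

**Lemma 3.3.** *The mapping $H$ is $C/r$-Lipschitz, and $H(a)=a$ for $\|a\|\ge3$. If the list is separated, then $\|H(a)\|\ge r/2$ except possibly on the part of the tube where $s\ge s_{T-1}$.*

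**Proof.** We may assume that the list is separated. The tube lies in the open ball of radius $3$. Its parametrization is continuous and injective on a compact set, so $(s,v)$ depends continuously on $a$.

On the open set where $-1<s<s_T$ and $\|v\|<4r$, the functions $s$ and $v$ are locally $C$-Lipschitz, because the polar radius is at least $4/5$ and $\Gamma$ is $8/\pi$-Lipschitz. Thus $H(a)-a$ is locally $C/r$-Lipschitz on this open set. It is continuous and vanishes off that set, so it is globally $C/r$-Lipschitz.

The tube contains the ball of radius $r$ about the origin, so $\|H(a)\|\ge r$ outside the tube. Inside it, for $s\le s_{T-1}$, we have the orthogonal decomposition

$$H(a)=\big(v+A\gamma^\perp(s)\big)+Be(s).$$

Here $A=1$ and $B=\sin s-2(1+s)\phi_1$ if $s<0$, while $A=1-\phi_2$ and $B=\sin s+\phi_3f(s)-2\phi_1$ if $s\ge0$. There are five cases.

1. If $\|v\|\le r$, then $B\le-1/2$.
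2. If $s\ge0$ and $r\le\|v\|\le2r$, then $A=0$ and $\|H(a)\|\ge\|v\|\ge r$.
3. In the remaining cases with $s\le\pi/2$, we have $|B|\ge|\sin s|\ge1-\cos s=\|\gamma^\perp(s)\|$. Hence $2\|H(a)\|\ge\|v+A\gamma^\perp(s)\|+|B|\ge\|v\|\ge r$.
4. If $s\ge\pi/2$, $\|v\|\ge2r$, and either $\|v\|\le3r$ or $s\le s_3$, then $B\ge1/2$.
5. If $s\ge s_3$ and $\|v\|\ge3r$, then $A=1$. By (15), the last $l-2$ coordinates of $H(a)$ have norm at least $9r-4r$.

Each case gives $\|H(a)\|\ge r/2$. □

## 4. Main results

We start with the errors that the hybrid method tolerates.

**Theorem 4.1.** *Let $F\in\mathcal F_n(m,L)$ and $\rho^2\kappa\le10^{-4}$. For arbitrary $\rho$-values, the iterates (6)–(7) satisfy*

$$\|x^{k+1}-x^*\|^2\le\Big(1-\frac{\sigma}{120\kappa}\Big)\|x^k-x^*\|^2.$$

**Proof.** Put $x=x^k$, $y=\tilde x^k$ and $d=x-y$. Write $G^k=aF(x)$ and $\tilde G^k=\tilde aF(y)$, with $a_j,\tilde a_j\in[1-\rho,1+\rho]$. The components of $b=\tilde a/a$ differ from $1$ by at most $3\rho$. By (6) and (8),

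$$\beta\tilde G^k=b\big((1+\mu)d+\mu d^2/y\big)+\beta\tilde a\big(F(y)-F(x)\big).$$

Take $\nu=\mu bd^2/y$ in (11). Since $\rho\le1/100$,

$$y^\top\nu\le(\mu+3\rho)\|d\|^2,\qquad\|\zeta\|\le\Big(6\rho+\frac{1+\rho}6\Big)\|d\|\le\tfrac14\|d\|.$$

Lemma 3.1 applies with $\beta m=1/(6\kappa)$, and convexity of the squared norm finishes the proof. □

We next define the hard mappings, keeping the notation of Lemmas 3.2 and 3.3. Choose $g\in R^{2l}$ with $3/4\le|g_i|\le1$, and set

$$x^0=(1,\dots,1)^\top,\qquad u=h(\lambda g,-g),\qquad x^*=x^0+u,\qquad R=\delta\rho r/16.$$

Then $x^*>0$, $E^\top u=0$ and $225/512\le\|u\|^2\le1$. For $x\in R^n$ write $z=x-x^0$ and $w=x-x^*$. The part of the mapping that a method will see is

$$G=EV+\Psi,\qquad V=\Pi\Big(\frac2rH\big(E^\top z/R\big)\Big),\qquad\Psi=z-2\Pi(z/2). \tag{17}$$

It does not depend on $g$. The part that rounding will erase is

$$Z_j=\omega(G_j)\operatorname{sign}(w_j)\,\mathrm{cl}\Big(\frac{|w_j|}{rh}\Big).$$

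Where this perturbation is too weak to produce (4), we switch to a field pointing away from $x^*$. Put

$$S=\frac1n\sum_j\mathrm{cl}\Big(2-\frac{|w_j|}{rh}\Big),\qquad\theta=\max\Big\{\mathrm{cl}(2-2\|V\|),\ \mathrm{cl}\Big(\frac{2S}\delta-1\Big)\Big\},$$

and define

$$F(x)=\Psi+(1-\theta)(EV+Z)+\theta\,\Pi(w). \tag{18}$$

**Lemma 4.1.** *The mapping (18) satisfies $F(x^*)=0$, and (4) holds on all of $R^n$ with $m=R/5$. Its Lipschitz constant is at most $C_1m/(\rho^2r^4)$, where $C_1\ge1$ is absolute. Moreover,*

$$\|V\|=1\ \text{ and }\ S\le\delta/2\quad\Longrightarrow\quad\mathrm{fl}(F(x))=\mathrm{fl}(G(x)). \tag{19}$$

**Proof.** At $x^*$ we have $S=\theta=1$ and $\Psi=0$, so $F(x^*)=0$. Under the hypotheses of (19), $\theta=0$ and $|F_j-G_j|\le\omega(G_j)$, which proves (19).

By Lemma 3.3, $V$ and $G$ are $C/(\rho r^3)$-Lipschitz. Since $\omega\le\rho h/2$, differences between two points satisfy

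$$|\Delta Z_j|\le\tfrac12|\Delta G_j|+\frac{\rho}{2r}|\Delta x_j|,\qquad|\Delta S|\le\frac{\|\Delta x\|_1}{nrh}\le\frac{\|\Delta x\|}r.$$

Thus $Z$ and $\theta$ are also $C/(\rho r^3)$-Lipschitz. The vectors $EV$, $Z$ and $\Pi(w)$ have norm at most $1$, so $F$ is $C/(\rho r^3)$-Lipschitz. This is the stated bound.

It remains to prove (4). Put $\psi=\|\Psi\|=(\|z\|-2)_+$. Since $\|u\|\le1$,

$$w^\top\Psi\ge\psi+\psi^2,\qquad m\|w\|^2\le m(3+\psi)^2\le4R+\psi^2. \tag{20}$$

As $w^\top\Pi(w)=\min\{\|w\|^2,\|w\|\}$, considering $\|w\|\le1$ and $\|w\|>1$ separately gives

$$w^\top(\Psi+\Pi(w))\ge m\|w\|^2.$$

Suppose that $\theta<1$. Then $\|V\|>1/2$, and fewer than $\delta n$ coordinates have $|w_j|\le rh$. These coordinates contribute at most $\delta\rho\sqrt n/2$ to $\sum_j\omega(G_j)$. By Lemma 3.2, the full sum is at least $\sqrt n(\delta\rho-\psi/2)$. Therefore

$$w^\top Z\ge rh\sum_{|w_j|>rh}\omega(G_j)\ge\frac r2(\delta\rho-\psi)\ge8R-\psi.$$

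If $\|E^\top z\|\ge3R$, then $V$ is a positive multiple of $E^\top z$. In all cases, therefore, $w^\top EV=(E^\top z)^\top V\ge-3R$. Together with (20), this yields

$$w^\top(\Psi+EV+Z)\ge5R+\psi^2\ge m\|w\|^2.$$

Since $F=\theta(\Psi+\Pi(w))+(1-\theta)(\Psi+EV+Z)$, inequality (4) follows. □

In the next theorem a *method* is any measurable, possibly randomized, rule that chooses query points in $R^n$ and an output $\hat x$ from the answers received so far. It knows all parameters and may perform unlimited exact computation.

**Theorem 4.2.** *There are absolute constants $c_0,C_0,n_0>0$ with the following property. Let $n\ge n_0$, let $\rho=2^{-p}$ for an integer $p\ge1$, and let $\rho^2\kappa\ge C_0$. Then there exist $m,L$ with $L/m=\kappa$ and a random mapping $F\in\mathcal F_n(m,L)$ whose solution lies within distance $1$ of $(1,\dots,1)^\top$, such that every method using at most*

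$$(\rho^2\kappa)^{c_0n}$$

*values $\mathrm{fl}(F(x))$ satisfies $\operatorname{Prob}\{\|\hat x-x^*\|\le1/2\}\le1/4$.*

**Proof.** We may assume $n=4l$. Up to three further coordinates can be appended with $F_j(x)=m(x_j-1)$, which changes only the constants.

Put $r=(C_1/(\rho^2\kappa))^{1/4}$, $m=R/5$ and $L=\kappa m$. If $C_0\ge C_1^2$, then $r\le(\rho^2\kappa)^{-1/8}$, and we can make $r$ as small as we wish by increasing $C_0$. It suffices to treat methods making exactly $N=\lfloor r^{-\delta n/16}\rfloor$ queries.

Let $T=2N+2$. Draw $q_3,\dots,q_T$ uniformly from the unit ball and each $g_i$ uniformly from $[-1,-\frac34]\cup[\frac34,1]$, all independently. By Lemma 4.1, the mapping (18) always belongs to $\mathcal F_n(m,L)$. Conditioning on the random choices of the method, we may suppose that it is deterministic.

Let $G^{(t)}$ be the field (17) built from the shorter list $q_3,\dots,q_t$. Consider a *reference run* in which the $i$th query $x^i$ receives the answer $\mathrm{fl}(G^{(2i+2)}(x^i))$. This run is independent of $g$, and $x^i$ depends only on the points $q_j$ with $j\le2i$. Let $y^i$ consist of the last $l-2$ coordinates of $E^\top(x^i-x^0)/R$. Consider three events:

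(a) the full list is separated;

(b) $\|y^i-\Gamma(s)\|>4r$ for all $i\le N$ and all $s\in[s_{2i+1},s_T]$;

(c) $S(x^i)\le\delta/2$ for all $i\le N$.

Under (a), every initial part of the list is separated. Under (a) and (b), formula (16) and Lemma 3.3 give $G(x^i)=G^{(2i+2)}(x^i)$ and $\|V(x^i)\|=1$. If (c) also holds, (19) shows that every reference answer equals $\mathrm{fl}(F(x^i))$. By induction, the true run then coincides with the reference run.

To estimate the probability of (a) and (b), divide each interval $[s_j,s_{j+1}]$ into $\lceil1/r\rceil$ equal parts. Moving $s$ to a nearest grid point changes $\Gamma(s)$ by at most $r$. If (a) or (b) fails, then $\|\Gamma(s')-y\|\le11r$ for some grid point $s'\in[s_3,s_T]$ and one of the following vectors $y$: zero, an earlier value $\Gamma(s'-2\pi j)$ with $1\le j\le T$, or $y^i$ with $s_{2i+1}\le s'$.

In each case $y$ is independent of the points that define $\Gamma(s')$. One of those points has weight at least $1/2$ in $\Gamma(s')$, so each such event has probability at most $(22r)^{l-2}$. There are at most $(2T/r)(1+T+N)\le48N^2/r$ events.

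For (c), fix $x$. If $S(x)>\delta/2$, then more than $\delta n/2$ coordinates satisfy $|w_j|<2rh$. Hence more than $\delta n/4$ of the pairs $(w_i,w_{2l+i})$ contain such a coordinate. These pairs are independent. Each contains such a coordinate with probability at most $2(4r/\lambda+4r)\le20r$, since $g_i$ has density at most $2$.

The two runs therefore differ with probability at most

$$48N^2r^{-1}(22r)^{l-2}+N\,2^n(20r)^{\delta n/4}.$$

By the choice of $N$, this is at most $1/8$ when $n_0$ and $C_0$ are large enough.

Finally, let $\hat x$ be the output of the reference run. If $\|\hat x-x^*\|\le1/2$, then $\hat x\ne x^0$, and the squared cosine of the angle between $\hat x-x^0$ and $u$ is at least $1-1/(4\|u\|^2)>2/5$. The distribution of $g$ is invariant under permutations and sign changes, so the mean of $gg^\top/\|g\|^2$ is $I/(2l)$. Since $\hat x$ is independent of $g$, the squared cosine has mean at most $1/(2l)$. By Markov's inequality the reference run succeeds with probability at most $5/n$, which is at most $1/8$ for $n\ge40$. □

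**Remark 4.1.** Theorems 4.1 and 4.2 locate the necessary precision to within a constant number of bits. With $p\ge\frac12\log_2\kappa+7$ and fixed $\sigma$, the hybrid method halves the error in $O(\kappa)$ evaluations. With $p\le\frac12\log_2(\kappa/C_0)$ and $n\ge n_0$, every method needs $2^{c_0n(\log_2\kappa-2p)}$ evaluations.

**Remark 4.2.** For general $\rho\in(0,1)$, choose $p$ with $2^{-p}\le\rho<2^{1-p}$. The lower bound then holds for $\rho$-values, with other constants. Condition (5) implies $\|G-F(x)\|\le\rho\|F(x)\|$, and (18) satisfies (4) on all of $R^n$ with $F(x^*)=0$. The bound therefore applies also to the equations and the error model of [12]. On that class, no method of dimension-free complexity tolerates a larger order of error than the extragradient method.

The next result shows that both the base $\rho^2\kappa$ and the order $n$ of the exponent in Theorem 4.2 are correct.

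**Theorem 4.3.** *Let $F\in\mathcal F_n(m,L)$, $0<\rho\le1/100$ and $\rho^2\kappa\ge125000$. Given $x^0\ge0$ and $D\ge\|x^0-x^*\|$, a deterministic hybrid method finds $\hat x$ with $\|\hat x-x^*\|\le D/2$ from at most $\rho^{-3}(\rho^2\kappa)^{2n}$ arbitrary $\rho$-values.*

**Proof.** Put $\beta=250\rho^2/m$ and $K=\beta L$. Let $x$ be the current point, with $\|x-x^*\|\le D$. For each radius $t=2^{-i}D\ge\beta mD/4$, $i\ge0$, query all nonnegative points within distance $2t$ of $x$ in the lattice $\frac{t}{40K\sqrt n}\mathbb Z^n$. If some answer has a decomposition (11) with $\mu=0$, replace $x$ by the corresponding $x^+$. Otherwise stop.

We show that the method does not stop while $\|x-x^*\|>D/2$. The continuous mapping $y\mapsto\beta F(y)+y-x$ has positive inner product with $y-x^*$ for all large $y\ge0$. This condition guarantees that its NCP has a solution $\bar y$ [4, Proposition 2.2.3]. Thus

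$$\beta F(\bar y)=\bar d+\bar\nu,\qquad\bar d=x-\bar y,\quad\bar\nu\ge0,\quad\bar y^\top\bar\nu=0.$$

By (4), $\bar d^\top(\bar y-x^*)\ge\beta m\|\bar y-x^*\|^2$. Hence

$$\|\bar d\|\le\|x-x^*\|\le\big(1+1/(\beta m)\big)\|\bar d\|,$$

and $t/2<\|\bar d\|\le t$ for one of the radii. Round $\bar y$ down to a point $y$ of that lattice. Then $y$ is queried, $y^\top\bar\nu=0$ and $\|y-\bar y\|\le\|\bar d\|/(20K)$. Write the answer as $aF(y)$ with $|a_j-1|\le\rho$, and take $\nu=a\bar\nu$. Condition (11) holds, because

$$\|\zeta\|\le\rho\|\bar d\|+\big(1+(1+\rho)K\big)\|y-\bar y\|\le\tfrac18\|\bar d\|\le\tfrac14\|x-y\|.$$

By Lemma 3.1, $\lfloor\rho^{-2}\rfloor$ steps reduce the distance to at most $D/2$. Each step uses at most $1/\rho$ radii. For one radius, the lattice cubes attached to the queried points lie in a ball of radius $3t$, whose volume is at most $(3t\sqrt{2\pi e/n})^n$. Their number is therefore at most $(500K)^n\le(\rho^2\kappa)^{2n}$. □

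## 5. The prediction part without its residual

By (2), knowing $F(\tilde x)$ is equivalent to knowing $\xi$. We now withhold this information entirely. Fix $\beta>0$ and $\mu,\tau\in(0,1)$. A method submits points $x>0$ and receives only points $\tilde x>0$ that satisfy (2)–(3) for some $\xi$. We assume that $F$ is continuous and satisfies (4), with no Lipschitz bound. In this setting the critical tolerance can be found exactly.

**Theorem 5.1.** (i) *If $\tau<2\sqrt{\beta m}$, there is $\sigma\in(0,1)$, depending only on $\tau$ and $\beta m$, such that $x^{k+1}=(1-\sigma)x^k+\sigma\tilde x^k$ converges linearly to $x^*$ at a rate independent of $n$.*

(ii) *If $\tau>2\sqrt{\beta m}$, there is $c>0$, depending only on $\tau$ and $\beta m$, with the following property. For all large $n$ there is a point $x^0>0$ such that every deterministic method using at most $e^{cn}$ predictors returns $\hat x$ with $\|\hat x-x^*\|>\frac12\|x^0-x^*\|$, for some continuous $F$ satisfying (4) and some admissible predictors.*

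**Proof.** (i) Put $d=x^k-\tilde x^k$ and $w=\tilde x^k-x^*$. From (2)–(4) and (8),

$$\beta m\|w\|^2\le(1+\mu)d^\top w+\mu\|d\|^2+\tau\|d\|\|w\|.$$

Consequently,

$$(1+\mu)d^\top(x^k-x^*)\ge\|d\|^2-\tau\|d\|\|w\|+\beta m\|w\|^2.$$

The quadratic form on the right is positive definite. Let $2\sigma\in(0,1]$ be its least eigenvalue. Then $d^\top(x^k-x^*)\ge\sigma(\|d\|^2+\|w\|^2)$, and

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\sigma^2(\|d\|^2+\|w\|^2)\le(1-\sigma^2/2)\|x^k-x^*\|^2.$$

(ii) Write $x=(a,b)$, where $a$ has $q=\lfloor n/2\rfloor$ components. Let $x^0=(a^0,b^0)$, with $a^0>0$, $\|a^0\|=1$ and $b^0=(2,\dots,2)^\top$. The solution will be $x^*=(0,b^0+u)$ for a unit vector $u$, so that $\|x^0-x^*\|=\sqrt2$. Put

$$\ell(x)=\big(1+\|a\|^2+\|b-b^0\|^2\big)^{1/2},$$

and let $\varepsilon\in(0,1/2)$ be a small number to be fixed below.

Given a query $x$, let $a_j$ be the smallest component of $a$. Answer with $y=x+te_j$, where $e_j$ is the coordinate vector and $t>0$ is chosen so that $|t/\ell(y)-\tau/2|<\varepsilon$ and $y$ differs from all earlier answers. This is possible because $t/\ell(y)$ is continuous in $t$, starts at $0$ and tends to $1$.

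The answers do not involve $u$. For a uniformly distributed unit vector, the inequality $|u^\top(b-b^0)|>\varepsilon\|b-b^0\|$ has probability at most $2e^{-q\varepsilon^2/2}$. With $c=\varepsilon^2/8$ and $n$ large, some $u$ avoids this event for all answers and for the output. At all these points $y$,

$$\big|\,\|y-x^*\|^2-\ell(y)^2\big|\le\varepsilon\,\ell(y)^2. \tag{21}$$

In particular, $\|\hat x-x^*\|^2\ge1-\varepsilon>1/2$, as required.

It remains to construct $F$. At an answer $y=x+te_j$, put $w=y-x^*$ and $d=-te_j$, and define

$$\beta F(y)=(1+\mu)d+\mu d^2/y+\tau t\,w/\|w\|.$$

Then (2)–(3) hold. Since $w_j=a_j+t$ and $a_j\le\|w\|/\sqrt q$,

$$\beta\,w^\top F(y)=\tau t\|w\|-t^2-(1+\mu)ta_j\ge\Big(\tau-\frac2{\sqrt q}\Big)t\|w\|-t^2.$$

By (21), $t/\|w\|=\tau/2+O(\varepsilon)$. Since $\tau^2/4>\beta m$, the right side exceeds $\beta m\|w\|^2$ when $\varepsilon$ is small and $n$ is large.

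Thus the constant field $F(y)$ satisfies the inequality in (4) on a small ball about $y$. Choose these finitely many balls disjoint. On each of them take a continuous convex combination of $F(y)$ and $m(x-x^*)$ that equals the former at the center and the latter on the boundary. Put $F(x)=m(x-x^*)$ elsewhere. This mapping is continuous, satisfies (4), and is consistent with all answers. □

## 6. Conclusion

Under the strong Minty condition, the two parts of the hybrid LQP method respond differently to relative errors. The LQP system may be solved to a constant tolerance. For Lipschitz mappings, the values of $F$ must have relative accuracy of order $\kappa^{-1/2}$ if the complexity is to be independent of the dimension, and the hybrid method already attains this limit up to an absolute factor. For continuous mappings, a deterministic method deprived of the residual meets the corresponding limit at $\tau=2\sqrt{\beta m}$. We have not determined the best constants in Theorems 4.1–4.3 or the behavior exactly at $\tau=2\sqrt{\beta m}$.
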